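# A Short Convergence Proof for Coordinated Q-Learning in Team Markov Games, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Melo and Ribeiro that *coordinated Q-learning* (CQL) learns the optimal $Q$-function of a team Markov game and coordinates in an optimal Nash equilibrium. We give a short proof that uses neither earlier convergence theorems for $Q$-learning nor the theory of adaptive play. The first assertion is proved as stated. The second is false as stated, as we show with a $2\times2$ game. We prove it for the same algorithm and all finite team Markov games after correcting one hypothesis, the decay rate of the tolerance $\varepsilon_t$. The proof also covers every case in which the original argument is valid, and it requires less memory of the players.

---

Agents who share a reward can still fail by aiming at different optimal joint actions. A learning team must therefore estimate the values of its actions and, at the same time, agree on how to break ties.

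Watkins and Dayan [11] proved that $Q$-learning solves the estimation problem. Young [13] introduced adaptive play, in which agreement emerges from best responses to samples of recent history. Wang and Sandholm [10] added a bias towards optimal actions, obtaining *biased adaptive play* (BAP), and combined it with model-based learning.

Melo and Ribeiro [4] combined BAP with $Q$-learning. Their main result, Theorem 2.2 of [4], assumes that the tolerance used to recognize optimal actions satisfies

$$\frac{\sqrt{\log\log N_t/N_t}}{\varepsilon_t}\to0, \tag{R}$$

where $N_t$ counts the visits to the least visited state-action pair. Their proof invokes the convergence of $Q$-learning, a lemma on virtual games, the convergence theory of BAP in weakly acyclic games [10], and the bound

$$\|Q_t-Q^*\|=O\Big(\sqrt{\log\log N_t/N_t}\Big). \tag{B}$$

This bound is attributed to Szepesvári [6]. However, [6] obtains that rate only under stationary sampling with $R(1-\gamma)\ge 1/2$, where $R$ is the ratio of the smallest to the largest visit frequency. These conditions are not hypotheses of [4], and the coordination claim can fail without them. **The printed theorem therefore cannot be proved in full.** We prove coordination under a condition on the parameters that replaces (R), and also whenever (R) and (B) both hold.

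Our proof has three steps. A direct construction shows that BAP can reach agreement in a fixed number of rounds. One contraction inequality gives both the convergence of $Q_t$ and the accuracy that coordination needs. One more inequality accounts for exploration.

Section 1 fixes the setting and analyzes BAP. Section 2 describes CQL and proves the theorem. Section 3 gives the counterexample, on which the proof does not depend. Section 4 discusses the result and the origin of the ideas used.

## 1 Markov games and equilibrium selection

### 1.1 Team Markov games

A team Markov game $\Gamma=(N,\mathcal X,(\mathcal A^k),\mathsf P,r,\gamma)$ has $N$ players, a finite state set $\mathcal X$, a finite set of joint actions $\mathcal A=\times_k\mathcal A^k$, transition probabilities $\mathsf P_a(i,j)$, a common reward $r(i,a,j)$ and a discount factor $0\le\gamma<1$. We write $a=(a^k,a^{-k})$ to single out player $k$, and $\|\cdot\|$ for the maximum norm. The optimal values satisfy

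$$Q^*(i,a)=\sum_j \mathsf P_a(i,j)\big[r(i,a,j)+\gamma V^*(j)\big],\qquad V^*(i)=\max_aQ^*(i,a).$$

Let $\mathbf{opt}(i)$ be the set of maximizers of $Q^*(i,\cdot)$. A stationary profile that selects an element of $\mathbf{opt}(i)$ at each state $i$ has value $V^*$. No deviation can improve on it, so it is an optimal Nash equilibrium.

### 1.2 Biased adaptive play

Fix a nonempty set $D\subseteq\mathcal A$. Its *virtual game* pays $1$ on $D$ and $0$ elsewhere. The *history* is the list of the last $m$ joint actions. In each round of BAP, every player $k$ independently samples $K$ entries of the history, uniformly and without replacement, and acts as follows.

1. If the sampled plays all have the same $a^{-k}$ and at least one lies in $D$, the player takes its component of the most recent sampled play in $D$.
2. Otherwise, it gives each $b\in\mathcal A^k$ a *score*, the number of sampled plays $a$ with $(b,a^{-k})\in D$. It chooses uniformly among the actions of highest score.

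A *convention in $D$* is a history $(d,\dots,d)$ with $d\in D$. By rule 1, BAP never leaves a convention.

**Lemma 1.1.** *Let $m\ge3K$ and $L=m+K$. There is $\delta>0$ such that, from any history, BAP is at a convention in $D$ after $L$ rounds with probability at least $\delta$.*

**Proof** There are finitely many histories, so it suffices to give one route of positive probability from each.

Let $h$ be the block of the last $K$ plays. For $K$ rounds, let every player sample $h$ and make the same response each time. This produces $K$ copies of some joint action $z$. Since $m\ge3K$, both $h$ and the block of $z$'s remain available for $K$ more rounds. Those rounds can produce $K$ copies of some $d\in D$:

- If $z\in D$, everyone samples the $z$'s and plays $d=z$ by rule 1.
- If $z\notin D$ but $d=(b,z^{-k})\in D$ for some $k$ and $b$, then player $k$ samples the $z$'s and plays $b$, which has the top score $K$. The others keep sampling $h$ and playing $z^{-k}$.
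- Otherwise, everyone samples the $z$'s. All scores are zero, so the players can play any fixed $d\in D$.

For the remaining $m-K$ rounds, let everyone sample the last $K$ plays. Rule 1 then fills the history with $d$. □

### 1.3 Two martingale facts

We use the following textbook results [12, Chapter 12].

**(M1)** If $\xi_t$ are uniformly bounded martingale differences and the coefficients $c_t$ are predictable, with $\sum c_t^2<\infty$ w.p.1, then $\sum c_t\xi_t$ converges w.p.1.

**(M2)** Let $(\mathcal G_n)$ be a filtration and fix $L\geq 1$. If the $Y_n$ are uniformly bounded and $Y_n$ is $\mathcal G_{n+L}$-measurable, then the running averages of $Y_n-\mathbb E[Y_n\mid\mathcal G_n]$ tend to $0$ w.p.1.

The second follows from the first and Kronecker's lemma, applied on each residue class modulo $L$.

## 2 The CQL algorithm

### 2.1 Learning the game

The players observe the joint action and maintain a common estimate. For each pair $x=(i,a)$,

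$$Q_{t+1}(x)=(1-\alpha_t(x))Q_t(x)+\alpha_t(x)\Big[r(X_t,A_t,X_{t+1})+\gamma\max_bQ_t(X_{t+1},b)\Big]. \tag{2.1}$$

Here $\alpha_t(x)$ equals $\alpha_t\ge0$ at $x=(X_t,A_t)$ and vanishes elsewhere. The step size may depend on the past, but it is fixed before $X_{t+1}$ is drawn. As in [4], we assume that w.p.1, for every $x$,

$$\sum_t\alpha_t(x)=\infty,\qquad\sum_t\alpha_t(x)^2<\infty. \tag{2.2}$$

In particular, every pair is visited infinitely often.

Divide time into *epochs* $[T_\ell,T_{\ell+1})$, with $T_1=0$. An epoch ends as soon as every pair has received total step size at least $1$ during it. Call a positive nonincreasing sequence $\eta_t$, with $\eta_t$ known at time $t$, *slow* if w.p.1

$$\sum_t\alpha_t^2/\eta_t^2<\infty\qquad\text{and}\qquad \eta_{T_{\ell+1}}/\eta_{T_\ell}\to1. \tag{2.3}$$

The constant sequence $1$ is slow.

**Lemma 2.1.** *If $\eta_t$ is slow, then $\|Q_t-Q^*\|/\eta_t\to0$ w.p.1.*

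**Proof** Put $\Delta_t=Q_t-Q^*$ and

$$\xi_t=r(X_t,A_t,X_{t+1})+\gamma V^*(X_{t+1})-Q^*(X_t,A_t).$$

The $\xi_t$ are bounded martingale differences, and (2.1) becomes

$$\Delta_{t+1}(x)=(1-\alpha_t(x))\Delta_t(x)+\alpha_t(x)(\xi_t+\beta_t),\qquad|\beta_t|\le\gamma\|\Delta_t\|.$$

By (M1), $\sum_t\alpha_t(x)\xi_t/\eta_t$ converges w.p.1. From now on we fix a sample path. Since $\eta_t$ is nonincreasing, Abel summation shows that the tails $M_t(x)=\sum_{s\ge t}\alpha_s(x)\xi_s$ exist and are $o(\eta_t)$. Adding them to the error removes $\xi_t$ from the recursion: $U_t=\Delta_t+M_t$ satisfies

$$U_{t+1}(x)=(1-\alpha_t(x))U_t(x)+\alpha_t(x)\big(\beta_t+M_t(x)\big). \tag{2.4}$$

For large $t$ we have $\alpha_t\le1$, and then $\|Q_{t+1}\|\le\max\{\|Q_t\|,\|r\|/(1-\gamma)\}$. Hence

$$E_\ell:=\sup_{t\ge T_\ell}\|\Delta_t\|<\infty,\qquad \mu_\ell:=\sup_{t\ge T_\ell}\|M_t\|=o(\eta_{T_\ell}).$$

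Take $\ell$ large and $t\ge T_{\ell+1}$. By (2.4), $U_t(x)$ is a convex combination of $U_{T_\ell}(x)$ and the terms $\beta_s+M_s(x)$ with $T_\ell\le s<t$. The former has modulus at most $E_\ell+\mu_\ell$ and weight $\prod_s(1-\alpha_s(x))\le e^{-1}<1/2$. The latter have modulus at most $\gamma E_\ell+\mu_\ell$. Therefore

$$E_{\ell+1}\le\tfrac{1+\gamma}{2}E_\ell+2\mu_\ell .$$

By (2.3), the ratios $z_\ell=E_\ell/\eta_{T_\ell}$ satisfy $z_{\ell+1}\le(\frac{1+\gamma}2+o(1))z_\ell+o(1)$, so $z_\ell\to0$. Finally, for $t$ in epoch $\ell$,

$$\|\Delta_t\|/\eta_t\le z_\ell\,\eta_{T_\ell}/\eta_{T_{\ell+1}}\to0. \qquad\square$$

### 2.2 Learning to coordinate

Each state has its own history, consisting of the last $m$ plays made there. Play at a state is arbitrary until its history is full. After that, player $k$ *explores* at time $t$ with probability $p_t^k$, choosing its action in any way. Otherwise it follows BAP with the set $D_t(X_t)$, where

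$$D_t(i)=\Big\{a: Q_t(i,a)\ge\max_bQ_t(i,b)-\varepsilon_t\Big\}.$$

Both $p_t^k$ and $\varepsilon_t$ may depend on the past.

As in [4], coordination is assessed in each stage game. By (2.2), every joint action keeps being played, so agreement cannot be permanent and must be understood asymptotically. Let $C_n(i)$ be the event that, at the $n$th visit to $i$, the history there is a convention in $\mathbf{opt}(i)$. The players *coordinate in an optimal Nash equilibrium* if, for every $i$,

$$\mathbb P[C_n(i)]\to1\qquad\text{and}\qquad\frac1n\sum_{j=1}^n\mathbf 1_{C_j(i)}\to1\quad\text{w.p.1}. \tag{2.5}$$

The first limit says that the probability of coordination tends to one, which is the property argued for and plotted in [4]. The second is its counterpart along sample paths. On $\bigcap_iC_n(i)$, the conventions together form an optimal Nash equilibrium of $\Gamma$.

**Theorem 2.2.** *Consider CQL in a finite team Markov game, under these conditions:*

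1. *The estimates follow (2.1).*
2. *The players follow BAP with exploration, and $p_t^k\to0$ w.p.1 for each $k$.*
3. *The virtual games are those of the sets $D_t(i)$.*
4. *The tolerances $\varepsilon_t>0$ are nonincreasing and tend to $0$.*
5. *The history length satisfies $m\ge3K$.*
6. *The step sizes satisfy (2.2).*

*Then $Q_t\to Q^*$ w.p.1. Moreover, the players coordinate in an optimal Nash equilibrium if any one of the following holds:*

- *(a) the sequence $\varepsilon_t$ is slow;*
- *(b) $\|Q_t-Q^*\|/\varepsilon_t\to0$ w.p.1, as is the case when (R) and (B) hold;*
- *(c) each state has only one optimal joint action.*

Conditions 1–6 follow from those of [4], which include the stronger requirement $m\ge K(N+2)$.

**Proof** Lemma 2.1 with $\eta_t=1$ gives $Q_t\to Q^*$. With $\eta_t=\varepsilon_t$, it shows that (a) implies (b).

Since $Q_t\to Q^*$ and $\varepsilon_t\to0$, eventually $D_t(i)\subseteq\mathbf{opt}(i)$. Under (c) the two sets are then equal, because $D_t(i)$ is nonempty. Under (b), eventually $2\|Q_t-Q^*\|\le\varepsilon_t$, which puts every optimal action in $D_t(i)$. So in all cases, w.p.1, $D_t(i)=\mathbf{opt}(i)$ for all large $t$.

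Fix $i$ and number its visits by $n>m$. Let $\mathcal G_n$ describe everything that precedes the players' random choices at visit $n$, and let $w_n=1-\mathbf 1_{C_n(i)}$. Let $y_n$ be the indicator that visit $n$ is *disturbed*, meaning that some player explores or that $D_t(i)\ne\mathbf{opt}(i)$. By the previous paragraph and condition 2, $\mathbb E[y_n\mid\mathcal G_n]\to0$ w.p.1. Hence $\mathbb E[y_n]\to0$ and, by (M2), the running averages of $y_n$ tend to $0$ w.p.1.

Starting from the history at visit $n$, run a copy of BAP for $L$ rounds with $D=\mathbf{opt}(i)$ and no exploration. Give it the random numbers that the real players have for sampling and tie-breaking at visits $n,\dots,n+L-1$. We may suppose that these are drawn afresh at every visit, whether or not they are used.

By Lemma 1.1, and because conventions are absorbing, the copy ends outside a convention with conditional probability at most $(1-\delta)w_n$. If none of these visits is disturbed, the real history agrees with that of the copy. Thus

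$$\mathbb E\big[w_{n+L}-(y_n+\dots+y_{n+L-1})\;\big|\;\mathcal G_n\big]\le(1-\delta)\,w_n. \tag{2.6}$$

Taking expectations gives $\limsup\mathbb E[w_n]\le(1-\delta)\limsup\mathbb E[w_n]$, so $\mathbb E[w_n]\to0$.

Likewise, let $\bar w$ be the upper limit of the running averages of $w_n$. Applying (M2) to the variable inside the expectation in (2.6) gives $\bar w\le(1-\delta)\bar w$, so $\bar w=0$ w.p.1. These are the two limits in (2.5). □

Condition (a) can be met without any knowledge of the game. Suppose that the $n$th update of each pair has step size $a_n>0$, where $\sum a_n^2<\infty$. Set $\varepsilon_t=f(\ell)$ during epoch $\ell$, with

$$f\downarrow0,\qquad f(\ell+1)/f(\ell)\to1,\qquad\sum_na_n^2/f(n)^2<\infty .$$

An update in epoch $\ell$ is at least the $\ell$th update of its pair, so $\varepsilon_t$ is slow. For the step sizes $a_n=1/(n+1)$ in the pseudo-code of [4], one can take $f(\ell)=\ell^{-1/3}$.

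A suitable $f$ always exists. Put $g(n)=(\sum_{j\ge n}a_j^2)^{1/4}$ and let $f(n)$ be the mean of $g(1),\dots,g(n)$. Then $f\downarrow0$ and $f(n+1)/f(n)\ge n/(n+1)$. Since $f\ge g$, we also have $a_n^2/f(n)^2\le2\big(g(n)^2-g(n+1)^2\big)$, which is summable.

## 3 An illustrative counterexample

We now show that (R) cannot take the place of (a). Consider one state, two players with actions $\{0,1\}$, and $\gamma=3/4$. The *matches* $00$ and $11$ pay $-1/4$, and the mismatches pay $-5/4$. Thus $Q^*=-1$ on matches and $Q^*=-2$ on mismatches.

Follow the pseudo-code of [4]: $Q_0=0$, the $n$th update of an action has step size $1/(n+1)$, and initial and exploratory actions are independent and uniform. Fix any $K\ge1$ and $m\ge4K$.

**Proposition 3.1.** *There are deterministic sequences $p_t$ and $\varepsilon_t$ for which all hypotheses of Theorem 2.2 of [4] hold w.p.1, including (R), and yet*

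$$\liminf_{t\to\infty}\mathbb P[A_t\text{ is a match}]\le1/2 .$$

The reason is that the estimates converge slowly from above. The match in use sinks below the unused one, and is eventually dropped from the virtual game.

**Proof** Put $e_t=Q_t-Q^*$ and $v_t=\max_aQ_t(a)+1$. The update is

$$e_{t+1}(A_t)=(1-\alpha_t)e_t(A_t)+\tfrac34\alpha_tv_t ,$$

and $e_t(d)\le v_t\le\|e_t\|$ for each match $d$. Hence the errors stay positive and $\|e_t\|$ never increases. Also, a match $d$ that has been updated $n$ times satisfies

$$e_t(d)\ge\prod_{j=1}^n\Big(1-\frac1{4(j+1)}\Big)\ge\prod_{j=1}^n\Big(\frac j{j+1}\Big)^{1/4}=(n+1)^{-1/4}. \tag{3.1}$$

We choose deterministic times $0=u_0<s_1<u_1<s_2<\cdots$ inductively. On $[u_{\ell-1},s_\ell)$, each player explores with probability $1/\ell$. On $[s_\ell,u_\ell)$, nobody explores. On both intervals the tolerance is $c_\ell$, where

$$c_1=\tfrac14,\qquad c_{\ell+1}=\tfrac15s_\ell^{-1/4}.$$

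*Choice of $s_\ell$.* Suppose the exploring interval went on forever. Each joint action would always have conditional probability at least $(2\ell)^{-2}$. Then, w.p.1, $\liminf N_t/t>0$ by (M2), and $e_t\to0$ by Lemma 2.1. So for all large $s$, with probability at least $1-2^{-\ell}$,

$$N_s\ge s^{3/4}\qquad\text{and}\qquad\|e_s\|\le c_\ell. \tag{3.2}$$

Fix such an $s=s_\ell>\max\{u_{\ell-1},m\}$. By Lemma 1.1, we can take it so large that BAP with $D=\{00,11\}$ reaches a convention within $s$ rounds, from any history, with probability at least $1-2^{-\ell}$.

*Choice of $u_\ell$.* Suppose now that the interval without exploration went on forever. On the event (3.2), for all $t\ge s$, the matches have estimates in $[-1,-1+c_\ell]$ and the mismatches have estimates at most $-7/4$. Hence $D_t=\{00,11\}$. With probability at least $1-2\cdot2^{-\ell}$, therefore, (3.2) holds and the history is a convention on some match $d$ from time $2s$ onwards.

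In that case the error of the other match $d'$ is frozen at some value $q$, and $q\ge(2s)^{-1/4}$ by (3.1). Since $v_t=\max\{e_t(d),q\}$, we have $|v_t-q|\le|e_t(d)-\frac34q|$. Each update therefore multiplies $|e_t(d)-\frac34q|$ by at most $1-\alpha_t/4$. It follows that

$$Q_t(d')-Q_t(d)\to q/4>c_{\ell+1}.$$

We can thus fix $u_\ell>2s$ such that, with probability at least $1-3\cdot2^{-\ell}$, all of the above holds and this gap already exceeds $c_{\ell+1}$ at time $u_\ell$.

*Failure of coordination.* At time $u_\ell$ the tolerance drops to $c_{\ell+1}$. On the event just described, $D_{u_\ell}=\{d'\}$, while every sample consists of copies of $d$. Neither player can turn $d$ into $d'$ alone, so all scores are zero. The players choose independently and uniformly, whether or not they explore. Hence $\mathbb P[A_{u_\ell}\text{ is a match}]\to1/2$.

*The hypotheses.* By construction, $p_t\to0$, $\varepsilon_t\downarrow0$ and $m\ge K(N+2)$. By (3.2) and the Borel–Cantelli lemma, w.p.1, $N_{s_\ell}\ge s_\ell^{3/4}$ for all large $\ell$. So every joint action is played infinitely often, the policy is greedy in the limit with infinite exploration, and (2.2) holds. For such $\ell$ and $u_\ell\le t<u_{\ell+1}$,

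$$\varepsilon_t=\tfrac15s_\ell^{-1/4}\ge\tfrac15N_t^{-1/3},$$

which gives (R). □

## 4 Discussion

The first remark concerns what has been simplified. Lemma 1.1 replaces best-response graphs and weak acyclicity by three cases, which is also why the memory bound no longer depends on $N$. Inequality (2.6) replaces the separate convergence theorem for BAP with exploration. Lemma 2.1 replaces both the convergence theorem for $Q$-learning and the appeal to a rate theorem.

The second remark concerns the meaning of coordination. The failure in Proposition 3.1 lies in the actions prescribed by BAP itself, so disregarding exploratory moves does not rescue the printed statement. Nor can (2.5) be strengthened to say that those prescriptions are eventually always optimal, even when the virtual game is exact. Take $K=1$ in the game of Section 3. After each of the infinitely many mismatches, both players sample that mismatch with probability $m^{-2}$, and BAP then prescribes another one. Proposition 3.1 refutes the first limit in (2.5); we make no claim about the second under (R) alone.

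Finally, several ingredients come from earlier work:

- Steering adaptive play by resampling a fixed block is Young's technique [13]. Virtual games and their short best-response paths are due to Wang and Sandholm [10].
- Recursions of the type (2.6), which weigh a fixed chance of reaching equilibrium against a small chance of disturbance, appear in Arslan and Yüksel [1].
- Lemma 2.1 combines standard devices: contraction over epochs [2, 5, 8], noise evaluated at $Q^*$ [7, 9], and perturbation by the tail of the noise series [3].
- The slow convergence of $Q$-learning with harmonic step sizes, on which Section 3 rests, is well known [2, 6].

The contributions here are the shortened argument, the corrected condition (a), and the counterexample to coordination.
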